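# A Short Proof of Asymptotic Normality for Locally Robust GMM

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the asymptotic normality theorem of Chernozhukov, Escanciano, Ichimura, and Newey (2016) for locally robust GMM with cross fitting. The conditions are theirs. The data are i.i.d., the number of folds is fixed, and the estimator is consistent for an interior parameter. The moments are smooth in that parameter and satisfy the usual variance and rank conditions. The first step changes the moment functions by an amount that vanishes in mean square and has mean $o_p(n^{-1/2})$. The proof rests on three inequalities: a characteristic function bound, a mean value bound, and a comparison of the objective function at two points. It uses no conditional variance calculation, first order condition, estimated Jacobian, or preliminary convergence rate. The same bounds show that the usual variance estimator is consistent under these conditions alone, so the extra Hölder condition imposed in the original paper can be dropped.

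**Keywords:** Local robustness, cross fitting, characteristic functions, variance estimation, GMM.

**JEL classification:** C13; C14.

## 1 Introduction

Inference on a structural or causal parameter often begins with machine learning of an unknown function. Theorem 19 of Chernozhukov, Escanciano, Ichimura, and Newey (2016; CEIN henceforth) gives conditions under which a GMM estimator based on such a first step has the same normal limit as if the function were known. It is the main theorem of that paper. This paper proves it with fewer steps.

The CEIN argument has three parts. Their Lemma 17 removes the first step by centering the estimated moments, calculating a conditional variance, and bounding a bias. Their Lemma 18 shows that the sample Jacobian converges at any consistent parameter estimate. The last part, which they omit as standard, is the GMM argument. As in Newey and McFadden (1994, Section 3), it expands the first order conditions and inverts a random matrix.

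Two observations shorten this route. First, given the training data, the characteristic function of the error from one fold is a power of a single complex number. One inequality for that number covers both bias and variance, and the conditioning is removed at no cost because the number is bounded. Second, the estimator can be compared directly with its intended linear approximation. When errors are measured relative to one plus the normalized distance between the two, a single comparison gives both the rate and the limit.

Much earlier work bears on the argument. Sample splitting in semiparametric estimation goes back to Bickel (1982), Schick (1986), and Klaassen (1987). Conditional mean and variance arguments appear in Chernozhukov et al. (2018), whose Lemma 6.1 removes the conditioning, and in Newey and Robins (2018). Compact versions are Lemma 1 of Kennedy (2022) and Lemma C.1 of Yu (2026). These lemmas concern the sample moments rather than the GMM estimator. The work closest in purpose to this paper is Syrgkanis (2017), who gave an expository proof for exactly identified models with an auxiliary sample and bounded derivatives with respect to the first step. That proof also uses conditional variances and inverts a sample Jacobian. Versions of the GMM theorem under other conditions are in Chernozhukov et al. (2022) and Chen, Cheng, and Fang (2026).

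The tools used here are classical. The characteristic function inequalities come from the textbook proof of the central limit theorem, e.g. Durrett (2019, Chapter 3). Comparison with the minimizer of a linearized GMM objective is the method of Pakes and Pollard (1989); see also Newey and McFadden (1994, Section 7). Those proofs establish root-n consistency first. Measuring remainders relative to $1+\sqrt n\|\beta-\beta_0\|$ follows Pollard (1985) and Andrews (1999).

The contribution is a complete proof that combines these tools and needs only one short lemma. We have not seen the cross fitting remainder handled this way before. A by-product is that the hypotheses of CEIN's Theorem 19 already imply the conclusion of their Theorem 20, on variance estimation.

Section 2 sets out the estimator and the conditions. Section 3 states the asymptotic normality result and compares the proofs. Section 4 treats variance estimation. The Appendix contains all proofs.

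## 2 Cross Fitting with Locally Robust Moment Functions

Let $z_1,\dots,z_n$ be i.i.d. with distribution $F_0$. Let $g(z,\beta,\gamma)$ be a finite dimensional vector of moment functions of a parameter $\beta\in B\subseteq\mathbb R^p$ and a first step $\gamma$. At the true values we write

$$g_i=g(z_i,\beta_0,\gamma_0),\qquad E[g_i]=0 .$$

Divide $\{1,\dots,n\}$ into a fixed number $L$ of nonrandom folds $\mathcal I_1,\dots,\mathcal I_L$, of any sizes. The estimator $\hat\gamma_{-\ell}$ uses only data outside $\mathcal I_\ell$. Given a symmetric positive semi-definite matrix $\hat W$, the estimator $\hat\beta$ minimizes over $B$ the function

$$Q(\beta)=\tilde g(\beta)'\hat W\tilde g(\beta),\qquad \tilde g(\beta)=\frac1n\sum_{\ell=1}^L\sum_{i\in\mathcal I_\ell}g(z_i,\beta,\hat\gamma_{-\ell}).$$

We use $\|\cdot\|$ for the Euclidean norm, the associated operator norm, and a given norm on first steps. Estimated functions are taken to be jointly measurable in $z$ and the data. Define

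$$\Delta_\ell(z)=g(z,\beta_0,\hat\gamma_{-\ell})-g(z,\beta_0,\gamma_0),\qquad D(z)=\frac{\partial g(z,\beta_0,\gamma_0)}{\partial\beta}.$$

The following are Assumptions 1 and 2 of CEIN in this notation.

ASSUMPTION 1: *There are $\zeta>1$ and $C>0$ such that, in every fold,*

*i) $\int\|\Delta_\ell\|^2dF_0\xrightarrow{p}0$;*

*ii) $\|\int g(z,\beta_0,\hat\gamma_{-\ell})F_0(dz)\|\le C\|\hat\gamma_{-\ell}-\gamma_0\|^\zeta$;*

*iii) $\sqrt n\|\hat\gamma_{-\ell}-\gamma_0\|^\zeta\xrightarrow{p}0$.*

ASSUMPTION 2: *For some open ball $\mathcal N\subseteq B$ centered at $\beta_0$,*

*i) with probability approaching one, the functions $\beta\mapsto g(z_i,\beta,\hat\gamma_{-\ell})$, $i\in\mathcal I_\ell$, $\ell\le L$, are all differentiable on $\mathcal N$;*

*ii) for some $\zeta'>0$ and integrable $d(z)\ge0$, the bound*

$$\left\|\frac{\partial g(z_i,\beta,\gamma)}{\partial\beta}-D(z_i)\right\|\le d(z_i)\left(\|\beta-\beta_0\|^{\zeta'}+\|\gamma-\gamma_0\|^{\zeta'}\right)$$

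*holds for all $\beta\in\mathcal N$ and all $\gamma$ in a neighborhood of $\gamma_0$;*

*iii) $E[\|D(z_i)\|]<\infty$;*

*iv) $\max_\ell\|\hat\gamma_{-\ell}-\gamma_0\|\xrightarrow{p}0$.*

Local robustness enters through Assumption 1 ii). How to construct moment functions with that property is a separate subject of CEIN, and it plays no part in their proof of the theorem or in this one.

The inclusion $\mathcal N\subseteq B$ is implicit in CEIN, and the theorem is false without it. For example, if $g=z-\beta$, $z_i\sim N(0,1)$, and $B=[0,\infty)$, then $\hat\beta-\beta_0$ is never negative.

## 3 Asymptotic Normality

Cross fitting is used only through the following criterion, in which $\iota=\sqrt{-1}$.

LEMMA 1: *Let $\hat f(z)$ take values in $\mathbb R^k$ and depend on the data only through observations outside $\mathcal I_\ell$. It may also depend on $n$. If*

$$n\int\left(e^{\iota t'\hat f}-1\right)dF_0\xrightarrow{p}0\quad\text{for each }t\in\mathbb R^k,$$

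*then $\sum_{i\in\mathcal I_\ell}\hat f(z_i)\xrightarrow{p}0$.*

The function $\hat f$ need not be centered or have any moments. For this reason the Lemma serves for both the sample moments and the variance estimator.

Let

$$G=E[D(z_i)],\qquad \Omega=E[g_ig_i'],\qquad S=\frac1{\sqrt n}\sum_{i=1}^ng_i .$$

The next result is Theorem 19 of CEIN, together with the associated linear representation.

THEOREM 2: *In the setting of Section 2, suppose that Assumptions 1 and 2 hold, $E[\|g_i\|^2]<\infty$, $\hat\beta\xrightarrow{p}\beta_0$, and $\hat W\xrightarrow{p}W$ with $H=G'WG$ nonsingular. Then*

$$\sqrt n(\hat\beta-\beta_0)=-H^{-1}G'WS+o_p(1)\xrightarrow{d}N(0,V),\qquad V=H^{-1}G'W\Omega WGH^{-1}.$$

The table compares the proof in the Appendix with that of CEIN, completed by the standard GMM argument.

| Task | Earlier proof | This proof |
|---|---|---|
| Remove the first step | Center the errors, show cross products vanish, bound the conditional variance, remove the conditioning, bound the bias | Lemma 1 and inequality (5.1) |
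| Linearize in $\beta$ | Prove convergence of the sample Jacobian at random points, then expand each row at its own mean value | Average inequality (5.2) |
| Solve for $\hat\beta$ | Form first order conditions, show a random matrix is invertible, take the limit of its inverse | Inequality (5.4) |

The earlier proof is also elementary, so the gain is in the number of separate facts to be established. The one additional tool is Lévy's continuity theorem, which already underlies the usual proof of the central limit theorem.

Avoiding first order conditions also widens the result. The same proof covers any consistent $\hat\beta$ with $Q(\hat\beta)\le\inf_BQ+o_p(1/n)$, because this only changes the left side of (5.4) from $0$ to $o_p(1)$.

## 4 Variance Estimation

For $i\in\mathcal I_\ell$ let $\hat g_i=g(z_i,\hat\beta,\hat\gamma_{-\ell})$. The usual estimator of $V$ is

$$\hat V=(\hat G'\hat W\hat G)^{-1}\hat G'\hat W\hat\Omega\hat W\hat G(\hat G'\hat W\hat G)^{-1},\qquad \hat G=\frac{\partial\tilde g(\hat\beta)}{\partial\beta},\qquad \hat\Omega=\frac1n\sum_{i=1}^n\hat g_i\hat g_i'.$$

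Theorem 20 of CEIN gives its consistency under the further condition that, near the true values,

$$\|g(z_i,\beta,\gamma)-g_i\|\le\tilde d(z_i)\left(\|\beta-\beta_0\|^{\zeta'}+\|\gamma-\gamma_0\|^{\zeta'}\right),\qquad E[\tilde d(z_i)^2]<\infty. \tag{4.1}$$

This condition is not needed. Assumption 2 already gives an integrable Lipschitz coefficient $b(z)$ for the dependence on $\beta$. Since $\hat\beta$ is root-n consistent, its effect on $\hat\Omega$ is governed by $n^{-2}\sum_ib(z_i)^2$. That sum vanishes whenever $b$ is integrable, a case of the Marcinkiewicz–Zygmund law that also follows in probability from Lemma 1. This leads to the following result.

THEOREM 3: *Under the conditions of Theorem 2, $\hat V\xrightarrow{p}V$.*

To see that dropping (4.1) matters, take $g(z,\beta,\gamma)=y-x\beta$, $B=\mathbb R$, $\hat W=1$, and $\hat\gamma_{-\ell}=\gamma_0$. Let $y$ have mean zero and finite variance, and let $x$ have a finite nonzero mean and infinite variance. Then $\beta_0=0$, the estimator $\hat\beta=\bar y/\bar x$ is consistent, and the conditions of Theorem 2 hold with $d=0$. Condition (4.1) fails, because it would require $\tilde d(z)\ge c|x|$ for some $c>0$.

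## 5 APPENDIX

We use the i.i.d. law of large numbers and central limit theorem, Slutsky's theorem, dominated convergence, and the following textbook facts.

a) For real $x$, $|e^{\iota x}-1|\le\min\{2,|x|\}$ and $|e^{\iota x}-1-\iota x|\le x^2/2$.

b) If $E[e^{\iota t'X_n}]\to1$ for every $t$, then $X_n\xrightarrow{p}0$. This is Lévy's continuity theorem for a constant limit.

c) If a vector function $\psi$ is differentiable at every point of the segment from $x$ to $y$, with derivative bounded in norm by $M$, then $\|\psi(y)-\psi(x)\|\le M\|y-x\|$.

For a positive random variable $\kappa$, the symbol $o_p(\kappa)$ means $\kappa\cdot o_p(1)$, and likewise for $O_p(\kappa)$. Relations between random variables are asserted on events with probability approaching one.

**Proof of Lemma 1:** Fix $t$. Let $\chi=\int e^{\iota t'\hat f}dF_0$ and let $n_\ell$ be the size of $\mathcal I_\ell$. Since $|\chi|\le1$, we have $|\chi^{n_\ell}-1|\le n|\chi-1|\xrightarrow{p}0$. The observations in $\mathcal I_\ell$ are i.i.d. and independent of $\hat f$. Integrating them out and using bounded convergence gives

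$$E\Big[\exp\Big(\iota t'\sum_{i\in\mathcal I_\ell}\hat f(z_i)\Big)\Big]=E[\chi^{n_\ell}]\longrightarrow1 .$$

Now apply b). *Q.E.D.*

**Proof of Theorem 2:** *Removing the first step.* By a), $E[g_i]=0$, and Assumption 1,

$$n\left|\int\left(e^{\iota t'\Delta_\ell/\sqrt n}-1\right)dF_0\right|\le\|t\|\sqrt n\left\|\int\Delta_\ell\,dF_0\right\|+\frac{\|t\|^2}2\int\|\Delta_\ell\|^2dF_0\xrightarrow{p}0. \tag{5.1}$$

Lemma 1 with $\hat f=\Delta_\ell/\sqrt n$, summed over the $L$ folds, gives $\sqrt n\tilde g(\beta_0)=S+o_p(1)$.

*Linearizing in $\beta$.* Let $\rho(\beta)=\|\beta-\beta_0\|^{\zeta'}+\max_\ell\|\hat\gamma_{-\ell}-\gamma_0\|^{\zeta'}$. Apply c) to $\beta\mapsto g(z_i,\beta,\hat\gamma_{-\ell})-D(z_i)\beta$. By Assumption 2, for all $\beta\in\mathcal N$, all $\ell$, and all $i\in\mathcal I_\ell$,

$$\|g(z_i,\beta,\hat\gamma_{-\ell})-g(z_i,\beta_0,\hat\gamma_{-\ell})-D(z_i)(\beta-\beta_0)\|\le d(z_i)\rho(\beta)\|\beta-\beta_0\|. \tag{5.2}$$

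Take any $\bar\beta\xrightarrow{p}\beta_0$, so that $\rho(\bar\beta)\xrightarrow{p}0$. Averaging (5.2) and applying the law of large numbers to $D(z_i)$ and $d(z_i)$ gives

$$\sqrt n\tilde g(\bar\beta)=S+Gh+o_p(1+\|h\|),\qquad h=\sqrt n(\bar\beta-\beta_0). \tag{5.3}$$

*Comparing two points.* Let $h^*=-H^{-1}G'WS$ and $v=S+Gh^*$. Both are $O_p(1)$ by the central limit theorem, and $G'Wv=0$. The point $\beta^*=\beta_0+h^*/\sqrt n$ converges in probability to $\beta_0$, so it lies in $B$ with probability approaching one. Put

$$u=\sqrt n(\hat\beta-\beta^*),\qquad\kappa=1+\|u\|.$$

Since $1+\|h^*+u\|\le(1+\|h^*\|)\kappa$, equation (5.3) at $\beta^*$ and at $\hat\beta$ gives

$$\sqrt n\tilde g(\beta^*)=v+o_p(1),\qquad\sqrt n\tilde g(\hat\beta)=v+Gu+o_p(\kappa).$$

Both vectors are $O_p(\kappa)$, and $\hat W\xrightarrow{p}W$. Because $\hat\beta$ minimizes $Q$,

$$\begin{aligned}0\ge n[Q(\hat\beta)-Q(\beta^*)]&=(v+Gu)'W(v+Gu)-v'Wv+o_p(\kappa^2)\\&=u'Hu+o_p(\kappa^2).\end{aligned} \tag{5.4}$$

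The matrix $H$ is positive semi-definite and nonsingular, hence positive definite. Dividing (5.4) by $\kappa^2$ therefore gives $\|u\|/(1+\|u\|)\xrightarrow{p}0$, that is, $u\xrightarrow{p}0$. Thus $\sqrt n(\hat\beta-\beta_0)=h^*+o_p(1)$, and the limit distribution follows from $S\xrightarrow{d}N(0,\Omega)$. *Q.E.D.*

**Proof of Theorem 3:** Averaging Assumption 2 ii) gives

$$\Big\|\hat G-\frac1n\sum_{i=1}^nD(z_i)\Big\|\le\rho(\hat\beta)\,\frac1n\sum_{i=1}^nd(z_i)\xrightarrow{p}0,$$

so $\hat G\xrightarrow{p}G$. Since $H$ is nonsingular, it remains to show that $\hat\Omega\xrightarrow{p}\Omega$.

Let $b=\|D\|+d$, which is integrable, and let $\hat f_\ell=\|\Delta_\ell\|^2/n+b^2/n^2$. By a), for real $t$,

$$n\int\left|e^{\iota t\hat f_\ell}-1\right|dF_0\le|t|\int\|\Delta_\ell\|^2dF_0+\int\min\{2n,|t|b^2/n\}\,dF_0 .$$

The first term is $o_p(1)$ by Assumption 1 i). The last integrand tends to zero pointwise. It is at most $\sqrt{2|t|}\,b$, the geometric mean of its two arguments, so its integral tends to zero by dominated convergence. Lemma 1 gives $\sum_{i\in\mathcal I_\ell}\hat f_\ell(z_i)\xrightarrow{p}0$ for each $\ell$.

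With probability approaching one, $\hat\beta\in\mathcal N$ and $\rho(\hat\beta)\le1$. Then (5.2) implies

$$\|\hat g_i-g_i\|\le\|\Delta_\ell(z_i)\|+b(z_i)\|\hat\beta-\beta_0\|,\qquad i\in\mathcal I_\ell .$$

By the Cauchy–Schwarz inequality and Theorem 2,

$$a_n:=\frac1n\sum_{i=1}^n\|\hat g_i-g_i\|^2\le\left(1+n\|\hat\beta-\beta_0\|^2\right)\sum_{\ell=1}^L\sum_{i\in\mathcal I_\ell}\hat f_\ell(z_i)\xrightarrow{p}0 .$$

A second use of Cauchy–Schwarz gives

$$\Big\|\hat\Omega-\frac1n\sum_{i=1}^ng_ig_i'\Big\|\le a_n+2\Big(a_n\cdot\frac1n\sum_{i=1}^n\|g_i\|^2\Big)^{1/2}\xrightarrow{p}0,$$

and $n^{-1}\sum_ig_ig_i'\xrightarrow{p}\Omega$ by the law of large numbers. *Q.E.D.*
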